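\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\f{\mathbf}
\def\KL{D_{\rm KL}}
\def\tr{\operatorname{tr}}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}

\title[Spiked Jacobi and Laguerre ensembles]{Approximation of spiked Jacobi ensembles by spiked Laguerre ensembles: the sharp threshold in Le Cam distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\f W_1$ and $\f W_2$ be independent real or complex $m\times m$ Wishart matrices with $n_1$ and $n_2$ degrees of freedom and covariances $\Sigma$ and $\f I$. We compare the information about $\Sigma$ in the eigenvalues of $\f W_1(\f W_1+\f W_2)^{-1}$ with that in the eigenvalues of $\f W_1$. Suppose that $m\to\infty$, that $\limsup m/n_1<1$, and that $\Sigma$ ranges over all positive definite matrices with ${\rm rank}(\Sigma-\f I)\le r$, where $r\ge1$ is fixed. We prove that the Le Cam distance between the two experiments tends to zero if and only if $n_1m^{1/3}=o(n_2)$. In comparison, the threshold of Ma and Shen for direct approximation in total variation at $\Sigma=\f I$ is $n_1m=o(n_2)$. The equivalence is realized by an explicit Markov chain, and the obstruction is a pair of spikes in the critical window.
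\end{abstract}
\maketitle

\section{Introduction}

We use three notions of distance.

(1). The total variation distance between probability measures $P$ and $Q$ is $\|P-Q\|_{\rm TV}=2\sup_A|P(A)-Q(A)|$.

(2). The Kullback--Leibler distance is $\KL(P\|Q)=\int\log(dP/dQ)\,dP$. Pinsker's inequality says that $\|P-Q\|_{\rm TV}^2\le2\KL(P\|Q)$.

(3). For two experiments $\mathcal P=(P_\vartheta)$ and $\mathcal Q=(Q_\vartheta)$ with the same parameter set, put
$$\delta(\mathcal P,\mathcal Q)=\inf_{\mathsf K}\sup_\vartheta\|\mathsf KP_\vartheta-Q_\vartheta\|_{\rm TV},$$
where $\mathsf K$ runs over Markov kernels not depending on $\vartheta$. The Le Cam distance $\Delta(\mathcal P,\mathcal Q)$ is the larger of $\delta(\mathcal P,\mathcal Q)$ and $\delta(\mathcal Q,\mathcal P)$. If it tends to zero, then every procedure in one experiment can be imitated in the other with asymptotically the same risk, uniformly over parameters and over losses with values in $[0,1]$.

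Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. A standard Gaussian $g\in\mathbb F$ has $\E|g|^2=1$, and $\chi_\nu$ denotes a sum of $\nu$ independent copies of $|g|^2$. Let $W_m(n,\Sigma)$ be the law of $\sum_{j\le n}z_jz_j^*$ for independent $z_j\sim N(0,\Sigma)$ in $\mathbb F^m$. Take independent
$$\f W_1\sim W_m(n_1,\Sigma),\qquad \f W_2\sim W_m(n_2,\f I),\qquad n_1,n_2\ge m.$$
The eigenvalues $\lambda$ of $\f W_1(\f W_1+\f W_2)^{-1}$ form the \emph{spiked Jacobi ensemble}, and the eigenvalues $\mu$ of $\f W_1$ form the \emph{spiked Laguerre ensemble}. The nonzero eigenvalues of $\Sigma-\f I$ are the spikes. When $\Sigma=\f I$, the vectors $\lambda$ and $\beta\mu$ are the beta-Jacobi and beta-Laguerre ensembles with parameters $a_i=\beta n_i/2$.

These ensembles arise in signal detection and in MANOVA with random effects. There $\mu$ is the invariant statistic when the noise covariance is known, and $\lambda$ is the invariant statistic when it must be estimated from $n_2$ further observations.

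For $\Sigma=\f I$, Jiang \cite{Ji} approximated the rescaled Jacobi ensemble by the Laguerre ensemble in total variation. Following work of Jiang and Ma \cite{JM} on Haar orthogonal matrices, Ma and Shen \cite{MS} found the threshold for every $\beta>0$. In our notation, the distance between the laws of $(n_1+n_2)\lambda$ and $\mu$ tends to zero if $n_1m=o(n_2)$, and does not if $n_1m/n_2$ has a positive limit.

For $\Sigma\ne\f I$, a positive spike produces an outlier of $\mu$ once it exceeds $\sqrt{m/n_1}$, and the transition takes place in a window of relative width $m^{-1/3}$ \cite{BBP,BV}. The corresponding critical value for $\lambda$ was found in \cite{NS}. When $m,n_1,n_2$ are proportional, the limiting likelihood ratios are known for a subcritical spike, by Johnstone and Onatski \cite{JO}, and for a supercritical spike, by Dharmawansa, Johnstone and Onatski \cite{DJO}. These two works treat spikes away from the critical value.

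We ask how large $n_2$ must be for the Jacobi ensemble to replace the Laguerre ensemble in every statistical problem, under all spiked alternatives at once. Let $\mathcal J_r$ and $\mathcal L_r$ be the experiments of observing $\lambda$ and $\mu$, with parameter set
$$\{\Sigma>0:\ {\rm rank}(\Sigma-\f I)\le r\}.$$
The spikes may be of either sign, equal or distinct, critical, or arbitrarily large.

\begin{thm}\label{main}
Let $\beta\in\{1,2\}$ and $0<\gamma<1$. There are positive constants $c,C,m_0$, depending only on $\gamma$, such that for $m_0\le m\le\gamma n_1$, $n_2\ge m$ and $1\le r\le m$,
\begin{itemize}
\item[(i).] $\displaystyle\Delta(\mathcal J_r,\mathcal L_r)\le C\,r^{5/6}\Big(\frac{n_1m^{1/3}}{n_2}\Big)^{1/2}$;
\item[(ii).] $\displaystyle\Delta(\mathcal J_r,\mathcal L_r)\ge c\min\Big\{1,\frac{n_1m^{1/3}}{n_2}\Big\}$.
\end{itemize}
In particular, if $r$ is fixed, $m\to\infty$ and $\limsup m/n_1<1$, then
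$$\Delta(\mathcal J_r,\mathcal L_r)\to0\quad\text{if and only if}\quad n_1m^{1/3}=o(n_2).$$
\end{thm}

Thus, for $n_1$ proportional to $m$, the rescaling in \cite{MS} needs $n_2\gg m^2$ already under the null hypothesis, while statistical equivalence over all alternatives of bounded rank needs exactly $n_2\gg m^{4/3}$. Heuristically, estimating the noise covariance moves the critical value by a relative amount of order $n_1/n_2$, and this must be small compared with the critical window.

Both parts are proved by adding the observations in $\f W_2$ one at a time. Given $\f W_1$, let $z_1,z_2,\dots$ be independent $N(0,\f W_1^{-1})$ vectors and put $\f H_k=\sum_{j\le k}z_jz_j^*$. For $k\ge m$, let $x^{(k)}=(x_1>\dots>x_m)$ be the eigenvalues of $\f H_k^{-1}$, with orthonormal eigenvectors $o_1,\dots,o_m$. Observing $x^{(n_2)}$ is equivalent to observing $\lambda$, through $\lambda_i=x_i/(1+x_i)$, and $kx^{(k)}\to\mu$. We will see that the step from $k$ to $k+1$ depends on $\Sigma$ only through the matrix $\f N$ with entries
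$$N_{ij}=\sqrt{x_ix_j}\;o_i^*\Sigma^{-1}o_j,$$
and to leading order only through its diagonal. The main task is therefore to estimate $N_{ii}$ from the eigenvalues. Set
$$E_\pm=\frac{\big(\sqrt{n_1k}\pm\sqrt{m(n_1+k-m)}\big)^2}{(k-m)^2},\qquad \sigma=\frac{E_+-E_-}2,$$
$$b=\sqrt{\frac{mn_1}{k(n_1+k-m)}},\qquad w(u)=\frac{E_++E_-}2+\sigma u,\qquad\zeta(u)=u+\sqrt{u^2-1},$$
where the root is analytic off $[-1,1]$ and $\sqrt{u^2-1}\sim u$ at infinity. For real $x=w(u)$ define
\begin{equation}\label{est}
\widehat N_k(x)=\begin{cases}x,&|u|\le1,\\ x-\sigma\big(1+b/\zeta(u)\big)\sqrt{u^2-1},&|u|>1.\end{cases}
\end{equation}

\begin{prop}\label{prop}
Let $m_0\le m\le\gamma n_1$, $1\le r\le m$ and $k\ge n_1m^{1/3}$. For every $\Sigma>0$ with ${\rm rank}(\Sigma-\f I)\le r$,
$$\E\sum_{i=1}^m\big(N_{ii}-\widehat N_k(x_i)\big)^2\le C\,r^{5/3}\,\frac{n_1m^{1/3}}{k^2}.$$
\end{prop}

Part (i) follows by running the chain with $\widehat N_k(x_i)$ in place of $N_{ii}$ and summing over $k$. For part (ii) we exhibit two critical spikes for which every step lowers a Bayes risk by at least $c\,n_1m^{1/3}/k^2$.

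\begin{rmk}\rm
Simulating additional observations from an estimated model is an idea that goes back to Le Cam \cite{LC}; see also \cite{AG}. The eigenvector formula behind \eqref{est} is of the type used in \cite{BN}. Eigenvector bounds across the transition were obtained for sample covariance matrices in \cite{BKYY}, from isotropic local laws that lose a factor $m^\epsilon$. A sharp threshold does not allow this loss, so we prove the local law that we need by the moment method of Bourgade, Mody and Pain \cite{BMP}.

We do not claim that the bound in (i) has the optimal order. The sharp threshold for growing rank, other values of $\beta$, and noncentral alternatives are not treated here.
\end{rmk}

The rest of the paper is arranged as follows.

\noindent\textbf{Section 2: Preliminaries.}

Section 2.1: On the chain $x^{(k)}$.

Section 2.2: On the moduli of a Gaussian vector.

Section 2.3: On the null eigenvalues.

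\noindent\textbf{Section 3: Proof of Proposition \ref{prop}.}

\noindent\textbf{Section 4: Proof of Theorem \ref{main}.}

\noindent\textbf{Section 5: Appendix}, containing the proof of the local law.

The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $\gamma$ unless stated otherwise. We write $\|\cdot\|_q$ for the norm in $L^q(\P)$.

\section{Preliminaries}

\subsection{On the chain $x^{(k)}$}

\begin{lem}\label{chain}
Let $k\ge m$ and $\nu=n_1+k-m+1$.
\begin{itemize}
\item[(a).] The vector $x^{(k)}$ is distributed as the spectrum of $\f W_2^{-1}\f W_1$ with $n_2=k$, and $kx^{(k)}\to\mu$ a.s. The conditional laws of $x^{(k)}$ given $\mu$, and given $x^{(k+1)}$, do not depend on $\Sigma$.
\item[(b).] Up to a constant free of $\Sigma$, the density of $(z_1,\dots,z_k)$ is
$$(\det\Sigma)^{-\beta n_1/2}\det(\Sigma^{-1}+\f H_k)^{-\beta(n_1+k)/2}.$$
\item[(c).] Put $\xi_i=\sqrt{x_i}\,o_i^*z_{k+1}$. Given $z_1,\dots,z_k$, the vector $\xi$ has the law of $(\f I+\f N)^{1/2}g/\sqrt{\chi_\nu}$, where $g$ is standard Gaussian in $\mathbb F^m$ and independent of $\chi_\nu$. Given $x^{(k)}$, the vectors $x^{(k+1)}$ and $(|\xi_i|^2)_{i\le m}$ determine each other.
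\end{itemize}
\end{lem}

\begin{proof}
(a). We have $\f H_k=\f W_1^{-1/2}\f W_2\f W_1^{-1/2}$ with $\f W_2\sim W_m(k,\f I)$ independent of $\f W_1$. The rotation invariance of $\f W_2$ and the law of large numbers give all claims except the last. Given $\f H_{k+1}$, the matrix $(z_1,\dots,z_{k+1})$ equals $\f H_{k+1}^{1/2}\f V$, where $\f V$ is uniform among matrices with orthonormal rows. Hence $\f H_k=\f H_{k+1}^{1/2}\f B\f H_{k+1}^{1/2}$, where $\f B$ is independent of $\f H_{k+1}$ and has a rotation invariant law free of $\Sigma$. This proves the last claim.

(b). Multiply the Wishart density of $\f W_1$ by $(\det\f W_1)^{\beta k/2}e^{-\beta\tr(\f W_1\f H_k)/2}$ and integrate.

(c). By (b), the conditional density of $z_{k+1}$ is proportional to
$$\big(1+z_{k+1}^*(\Sigma^{-1}+\f H_k)^{-1}z_{k+1}\big)^{-\beta(n_1+k+1)/2}=\big(1+\xi^*(\f I+\f N)^{-1}\xi\big)^{-\beta(m+\nu)/2}.$$
This is the stated multivariate $t$ law. The last assertion follows from
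$$\frac{\det(\f H_{k+1}-s)}{\det(\f H_k-s)}=1+\sum_{i=1}^m\frac{|\xi_i|^2}{1-sx_i}.\qedhere$$
\end{proof}

Put $\f F_0=\Sigma^{-1/2}\f H_k^{-1}\Sigma^{-1/2}$. The vectors $\Sigma^{1/2}z_j$ have the joint law that the $z_j$ have when $\Sigma=\f I$. So $\f F_0$ is rotation invariant, and its eigenvalues $y_1>\dots>y_m>0$, which we call the null eigenvalues, have the classical density proportional to
\begin{equation}\label{null}
\prod_{i<j}|y_i-y_j|^\beta\prod_{j=1}^my_j^{\beta(n_1-m+1)/2-1}(1+y_j)^{-\beta(n_1+k)/2}.
\end{equation}

\begin{lem}\label{N}
The matrix $\f F_1=\f F_0^{1/2}\Sigma\f F_0^{1/2}$ has orthonormal eigenvectors $p_i$ with $\f F_1p_i=x_ip_i$ and $N_{ij}=p_i^*\f F_0p_j$. If ${\rm rank}(\Sigma-\f I)\le r$, then
$$\sum_{i\ne j}|N_{ij}|^2\le2r(y_1-y_m)^2.$$
\end{lem}

\begin{proof}
Take $p_i=x_i^{-1/2}\f F_0^{1/2}\Sigma^{1/2}o_i$. These vectors are orthonormal and satisfy $\f F_0^{1/2}p_i=x_i^{1/2}\Sigma^{-1/2}o_i$, which gives the first claim. It follows that
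$$\sum_{j:\,j\ne i}|N_{ij}|^2=\min_{a\in\mathbb R}|(\f F_0-a)p_i|^2\le(y_1-y_m)^2.$$
Since $\f F_1-\f F_0$ has rank at most $r$, at most $r$ of the $x_i$ lie outside $[y_m,y_1]$. Let $\Pi$ be the projection onto the span of the remaining $p_i$. Choosing $a=x_i$, we see that these indices contribute at most $\|(\f F_0-\f F_1)\Pi\|_{\rm HS}^2$. This matrix has rank at most $r$. Its operator norm is at most $y_1-y_m$, as is seen by subtracting $(y_1+y_m)/2$ from both $\f F_0$ and $\f F_1$.
\end{proof}

\subsection{On the moduli of a Gaussian vector}
When only the moduli of the coordinates are observed, correlations enter at fourth order.

\begin{lem}\label{gauss}
Let $\f N\ge0$ and let $\widehat{\f N}={\rm diag}(\widehat N_i)\ge0$. Let $P$ and $Q$ be the laws of $(|\xi_i|^2)_{i\le m}$ for $\xi\sim N(0,\f I+\f N)$ and $\xi\sim N(0,\f I+\widehat{\f N})$. Then
$$\KL(P\|Q)\le\sum_i(N_{ii}-\widehat N_i)^2+C\Big(\sum_{i\ne j}|N_{ij}|^2\Big)^2.$$
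\end{lem}

\begin{proof}
For covariances $\f A,\f B\ge\f I$, the sum of the two Kullback--Leibler distances between $N(0,\f A)$ and $N(0,\f B)$ is
\begin{equation}\label{sym}
\tfrac\beta2\tr\big(\f A^{-1}(\f A-\f B)\f B^{-1}(\f A-\f B)\big)\le\|\f A-\f B\|_{\rm HS}^2.
\end{equation}
Let $\f D$ be the diagonal part of $\f I+\f N$, and let $\f T$ be a diagonal matrix of independent uniform signs. Let $\bar P$ be the law of $\f T\xi$ for $\xi\sim N(0,\f I+\f N)$. The means of the $|\xi_i|^2$ agree under $\bar P$ and $N(0,\f D)$, so
$$\KL(P\|Q)\le\KL\big(\bar P\|N(0,\f D)\big)+\KL\big(N(0,\f D)\|N(0,\f I+\widehat{\f N})\big).$$
The last term is bounded by \eqref{sym}.

Put $S=\sum_{i\ne j}|N_{ij}|^2$. If $S>1/4$, convexity and \eqref{sym} bound the first term by $S\le4S^2$. If $S\le1/4$, put $\f R=\f D^{-1/2}(\f I+\f N)\f D^{-1/2}-\f I$. Then $\f R$ has zero diagonal and $\f{RTRT}$ has trace norm at most $S$. We bound the first term by the chi-square distance, which by Gaussian integration equals
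$$\E\det(\f I-\f{RTRT})^{-\beta/2}-1=\tfrac\beta2\,\E\tr(\f{RTRT})+O(S^2).$$
Since $\E\tr(\f{RTRT})=\sum_iR_{ii}^2=0$, the lemma follows.
\end{proof}

\subsection{On the null eigenvalues}
From now on $m_0\le m\le\gamma n_1$ and $k\ge n_1m^{1/3}$, so that $\varepsilon:=n_1/k\le m^{-1/3}$ is small. With $A=(k-m)/\sqrt{k(n_1+k-m)}$ we have
\begin{equation}\label{sizes}
\sigma\asymp\frac{\sqrt{mn_1}}k,\quad kE_\pm=(\sqrt{n_1}\pm\sqrt m)^2+O(\varepsilon\sqrt{mn_1}),\quad b+|A-1|=O(\varepsilon).
\end{equation}
Define $v_j$ and $u_i$ by $y_j=w(v_j)$ and $x_i=w(u_i)$, and put $\omega_j=\sqrt{m/n_1}\,y_j/\sigma$. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb F^r$, independent of $y$. For unit vectors $e\in\mathbb F^r$ set
$$G(u)=\frac1m\sum_{j=1}^m\frac{\omega_j}{u-v_j},\qquad G_e(u)=\frac1m\sum_{j=1}^m\frac{\omega_j|g_j^*e|^2}{u-v_j},\qquad\tau(u)=\frac A{b+\zeta(u)}.$$
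Put $M=m/r$. For $u\in\mathbb C$ write
$$\eta=|\Im u|,\quad d={\rm dist}(u,[-1,1]),\quad\kappa={\rm dist}(u,\{-1,1\}),\quad t=M^{2/3}\kappa,\quad s=Md\sqrt\kappa.$$
If $|\Re u|\le1$, then $d=\eta$. Otherwise $d=\kappa$ and $s=t^{3/2}$. For $|u|\le20$ and $u\notin[-1,1]$, the formula for $\tau$ gives
\begin{equation}\label{tau}
|\tau|\asymp1,\qquad|\tau'|\asymp\kappa^{-1/2},\qquad|\Im\tau|\asymp|\Im\zeta|\asymp\eta\sqrt\kappa/d.
\end{equation}
Let $\mathcal S$ be the square $|\Re u|,|\Im u|\le10$. The following local law is proved in the Appendix.

\begin{lem}\label{local}
We have $\E\max_jv_j^4\le C$. Moreover, for each sufficiently large constant $K_0$ there is a random variable $K\ge K_0$, with $\E K^q\le C_q$ for all $q$, such that on the event $\{K\le\sqrt M\}$:
\begin{itemize}
\item[(a).] $d(v_j)\le KM^{-2/3}/8$ and $\omega_j\asymp1$ for all $j$;
\item[(b).] if $u\in\mathcal S$, $t\ge K$ and $s\ge t^{1/10}$, then $|G_e(u)-\tau(u)|\le\sqrt\kappa\,s^{-1/3}$ for all unit vectors $e$, and the same bound holds for $G$.
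\end{itemize}
\end{lem}

For $|\Re u|>1$ the bound in (b) equals $M^{-1/3}$. Suppose that $u$ is real with $1<|u|\le6$ and $t\ge2K$, or that $u$ is complex with $|u|=6$. Cauchy's estimate, on a disc of radius $\kappa/2$ or $1$ respectively, gives on the same event
\begin{equation}\label{deriv}
|G_e(u)-\tau(u)|\le CM^{-1/3},\qquad\Big|\frac{G_e'(u)}{\tau'(u)}-1\Big|\le Ct^{-1/2}\le\frac12,
\end{equation}
provided $K_0$ is large. The same holds for $G$.

\section{Proof of Proposition \ref{prop}}

Fix an $r$-dimensional subspace containing the range of $\Sigma-\f I$. In an eigenbasis of $\f F_0$ it is uniformly distributed and independent of $y$. We may therefore realize it as the column space of the matrix with rows $g_1^*,\dots,g_m^*$. Since $(x_i-\f F_0)p_i=\f F_0^{1/2}(\Sigma-\f I)\f F_0^{1/2}p_i$, the coordinates of $p_i$ in this basis satisfy
\begin{equation}\label{vec}
(x_i-y_j)p_i(j)=\alpha\sqrt{y_j}\,g_j^*e,\qquad1\le j\le m,
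\end{equation}
for a scalar $\alpha$ and a unit vector $e$, both depending on $i$. The sizes of the spikes enter \eqref{vec} only through $\alpha$, $e$ and $x_i$, which is why our bounds are uniform in them.

Put
$$\phi_i=\frac{x_i-N_{ii}}\sigma=\sum_j(u_i-v_j)|p_i(j)|^2.$$
Let $\phi=0$ on $[-1,1]$, and $\phi=-\tau/\tau'=(1+b/\zeta)\sqrt{u^2-1}$ elsewhere. By \eqref{est} and \eqref{sizes}, it suffices to prove
\begin{equation}\label{goal}
\E\sum_i\big(\phi_i-\phi(u_i)\big)^2\le CrM^{-2/3}.
\end{equation}

We draw two consequences from \eqref{vec}. If $x_i$ is not a null eigenvalue, then $|p_i|=1$ gives
\begin{equation}\label{exact}
\phi_i=-G_e(u_i)/G_e'(u_i).
\end{equation}
In all cases, for $u=u_i+{\rm i}\eta$ with $\eta>0$,
\begin{equation}\label{ineq}
|\phi_i|\le2\eta\,\frac{|G_e(u)|}{|\Im G_e(u)|}.
\end{equation}
Indeed, if $\alpha=0$ then $\phi_i=0$. Otherwise $\Gamma=\sum_j|p_i(j)|^2(u_i-v_j)^2/(u-v_j)$ is a positive multiple of $G_e(u)$. It satisfies $|\phi_i-\Gamma|\le\eta$ and $|\Im\Gamma|\le\eta$, and \eqref{ineq} follows.

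Work first on the event $\{K\le\sqrt M\}$. Let $K\le T\le M^{2/3}$. At $u=\pm1+{\rm i}TM^{-2/3}$, Lemma \ref{local} gives $|\Im G|\le C\sqrt\eta$. Hence at most $Cm\eta^{3/2}=CrT^{3/2}$ of the $v_j$ satisfy $t(v_j)\le T$. A perturbation of rank $r$ changes the number of eigenvalues in an interval by at most $2r$, so
\begin{equation}\label{count}
\#\{i:\ t(u_i)\le T\}\le CrT^{3/2}.
\end{equation}
We divide the indices into three groups.

\emph{Near the edges: $t(u_i)\le2K$.} Take $\eta=2KM^{-2/3}$ in \eqref{ineq}. At this point $\eta\le d\le\kappa\le2\eta$, so Lemma \ref{local}(b) and \eqref{tau} give $|G_e|\le C$ and $|\Im G_e|\ge c\sqrt\eta$. Thus $|\phi_i|\le C\sqrt KM^{-1/3}$, and $|\phi(u_i)|$ obeys the same bound. By \eqref{count}, these indices contribute at most $CrK^{5/2}M^{-2/3}$.

\emph{In the bulk: $|u_i|\le1$ and $t_i:=t(u_i)>2K$.} Take $\eta=2M^{-2/3}t_i^{-2/5}$. At $u=u_i+{\rm i}\eta$ we have $t_i\le t\le2t_i$ and $s\ge2t_i^{1/10}$. So Lemma \ref{local}(b) applies, and $|\Im G_e|\ge c\sqrt\kappa$. Hence $|\phi_i|\le CM^{-1/3}t_i^{-9/10}$, while $\phi(u_i)=0$. By \eqref{count}, the contribution is at most
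$$CrM^{-2/3}\sum_{T=1,2,4,\dots}T^{3/2-9/5}\le CrM^{-2/3}.$$

\emph{Outliers: $|u_i|>1$ and $t(u_i)>2K$.} By Lemma \ref{local}(a) these $x_i$ lie outside $[y_m,y_1]$. So there are at most $r$ of them, and \eqref{exact} holds. At the points covered by \eqref{deriv},
\begin{equation}\label{ratio}
\Big|\frac{G_e}{G_e'}-\frac\tau{\tau'}\Big|\le C\sqrt\kappa\,(M^{-1/3}+t^{-1/2})\le CM^{-1/3}.
\end{equation}
For $|u|\ge6$, the numbers $(1-v_j/u)^{-2}$ have arguments at most $2\arcsin(1/3)<\pi/2$ in absolute value. Therefore
$$u+\frac{G_e(u)}{G_e'(u)}=\frac{\sum_jv_j\omega_j|g_j^*e|^2(u-v_j)^{-2}}{\sum_j\omega_j|g_j^*e|^2(u-v_j)^{-2}}$$
is analytic and bounded there. So is
\begin{equation}\label{range}
u+\tau/\tau'=\zeta^{-1}-b(1-\zeta^{-2})/2.
\end{equation}
By the maximum principle, the bound $CM^{-1/3}$ in \eqref{ratio} extends to all $|u|\ge6$. Hence the outliers contribute at most $CrM^{-2/3}$.

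It remains to treat the event $\{K>\sqrt M\}$. For real $|u|>1$ the quantity \eqref{range} lies in $[-1,1]$, so $\widehat N_k$ takes values in $[E_-,E_+]$. Also $N_{ii}\in[y_m,y_1]$. Thus the sum in \eqref{goal} never exceeds $m(1+\max_j|v_j|)^2$. By the Cauchy--Schwarz inequality, its expectation on this event is at most
$$Cm\,\P(K>\sqrt M)^{1/2}\le CmM^{-2}\le CrM^{-2/3}.$$
Since $\E K^{5/2}\le C$, this proves \eqref{goal}.\hfill$\square$

\section{Proof of Theorem \ref{main}}

By Lemma \ref{chain}(a), $\delta(\mathcal L_r,\mathcal J_r)=0$. So $\Delta(\mathcal J_r,\mathcal L_r)=\delta(\mathcal J_r,\mathcal L_r)$. Put $\rho=n_1m^{1/3}/n_2$.

\subsection{Proof of (i) of Theorem \ref{main}}
Since $\Delta\le2$, we may assume $r^{5/3}\rho\le1$. Then $n_2\ge n_1m^{1/3}$. For $k\ge n_2$ define a kernel $\mathsf K_k$ as follows. Given $x=x^{(k)}$, draw a standard Gaussian $g\in\mathbb F^m$ and an independent $\chi_\nu$, and set
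$$|\xi_i|^2=\big(1+\widehat N_k(x_i)\big)|g_i|^2/\chi_\nu.$$
Output the vector $x^{(k+1)}$ determined by these values as in Lemma \ref{chain}(c). This kernel does not involve $\Sigma$.

The true step and the step $\mathsf K_k$ apply the same random map to the squared moduli of a Gaussian vector. By Lemmas \ref{N}, \ref{gauss} and \ref{local} and Proposition \ref{prop},
$$\E\,\KL\big(\P(x^{(k+1)}\in\cdot\mid z_1,\dots,z_k)\,\big\|\,\mathsf K_k(x^{(k)},\cdot)\big)\le Cr^{5/3}\frac{n_1m^{1/3}}{k^2}+Cr^2\frac{m^2n_1^2}{k^4}.$$
Let $(\hat x^{(k)})_{k\ge n_2}$ be the Markov chain with these kernels, started from $x^{(n_2)}$. By the chain rule and convexity, the Kullback--Leibler distance between the laws of the true and simulated paths, up to any finite time, is at most the sum of the above bounds over $k\ge n_2$. This sum is at most
$$C\big(r^{5/3}\rho+r^2\rho^3\big)\le Cr^{5/3}\rho.$$
By Pinsker's inequality, the laws of the infinite paths are within $Cr^{5/6}\rho^{1/2}$ in total variation. Now output $\lim_kk\hat x^{(k)}$, or $0$ if the limit does not exist. Applied to the true path, this map gives $\mu$. The proof is complete.\hfill$\square$

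\subsection{Proof of (ii) of Theorem \ref{main}}
It suffices to take $r=1$, so that $M=m$. Put
$$h_*=\sqrt{m/n_1},\qquad\theta_*=\frac{h_*}{1+h_*},\qquad\ell=h_*m^{-1/3}.$$
For $a=0,1$, let $\P_a$ correspond to $\Sigma={\rm diag}(1+h_a,1,\dots,1)$, where
$$h_a=h_*+L_a\ell,\qquad\theta_a=\frac{h_a}{1+h_a}.$$
We choose large constants in the order $L_0$, $L_1$, $m_0$. Note that $\varepsilon\ell\asymp\sigma m^{-1/3}$ and $(\varepsilon\ell)^2=n_1m^{1/3}/k^2$. The next lemma says that the two spikes cannot be separated at time $k$, although they predict different next steps.

\begin{lem}\label{two}
The constants can be chosen so that, for every $k\ge n_1m^{1/3}$, there is a set of values of $x=x^{(k)}$ with $\P_0$-probability at least $1/2$ on which $x_1\le1$ and
$$c\le\frac{d\P_1}{d\P_0}(x)\le4,\qquad\E_0[N_{11}\mid x]-\E_1[N_{11}\mid x]\ge\varepsilon\ell.$$
\end{lem}

\begin{proof}
\emph{Step 1. Typical spectra under $\P_0$.}
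In the notation of Section 3, with $e=1$, the number $u_1$ is the unique solution larger than $v_1$ of the rank one eigenvalue equation
$$G_1(u_1)=\frac{m^{-1}\sum_j|g_j|^2}{1+L_0m^{-1/3}}.$$
With probability at least $7/8$, the variable $K$ is bounded by a constant and the numerator is within $m^{-1/3}$ of $1$. On this event, Lemma \ref{local} and \eqref{sizes} give
$$G_1(1+tm^{-2/3})=1-\sqrt{2t}\,m^{-1/3}+O(m^{-1/3}),\qquad K\le t\le m^{1/3}.$$
Since $G_1$ decreases on $(v_1,\infty)$, for large $L_0$ we obtain
\begin{equation}\label{top}
L_0^2/4\le m^{2/3}(u_1-1)\le L_0^2.
\end{equation}
By \eqref{deriv}, $\sum_j(u_1-v_j)^{-2}\asymp m|G'(u_1)|\asymp m^{4/3}/L_0$, and the largest term of this sum is at most $Cm^{4/3}/L_0^4$. Fix $L_0$ so large that this term is less than one tenth of the sum. We also have
$$\sum_j\frac1{x_1-y_j}=\frac{m+\sqrt{mn_1}\,G(u_1)}{x_1}=k\theta_*\big(1+O(m^{-1/3})\big),$$
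and the largest term here is $O(k\ell)$.

By the interlacing $y_j\le x_j\le y_{j-1}$, replacing $y_1,\dots,y_m$ by $x_2,\dots,x_m$ changes each of the two sums by at most its largest term. Put $\lambda_j=x_j/(1+x_j)$ and
$$\alpha_j=\frac1{k(\lambda_1-\lambda_j)}=\frac{1+O(\varepsilon)}{k(x_1-x_j)},\qquad j\ge2.$$
We have shown that
\begin{equation}\label{alpha}
\sum_{j\ge2}\alpha_j=\theta_*+O(\ell),\qquad\sum_{j\ge2}\alpha_j^2\asymp\ell^2,\qquad\max_j\alpha_j^2\le\frac13\sum_{j\ge2}\alpha_j^2.
\end{equation}
Moreover, \eqref{top} implies $x_1-\widehat N_k(x_1)\le C\varepsilon\ell$. By Proposition \ref{prop} and Markov's inequality, outside a further set of probability $1/8$,
\begin{equation}\label{mean0}
\E_0[x_1-N_{11}\mid x]\le C\varepsilon\ell.
\end{equation}
Let $\mathcal B$ be the set of $x$ satisfying \eqref{top}--\eqref{mean0}. Then $\P_0(\mathcal B)\ge3/4$, and no constant so far depends on $L_1$.

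\emph{Step 2. The likelihood.}
Consider a spike $h>0$ and put $\theta=h/(1+h)$. Let $q_i$ be the squared modulus of the first coordinate of $o_i$, so that $x_1-N_{11}=\theta x_1q_1$. When $\Sigma=\f I$, the vector $q$ is Dirichlet$(\beta/2,\dots,\beta/2)$ and independent of $x$. By Lemma \ref{chain}(b), the density of $(x,q)$ with respect to this null law is
$$(1-\theta)^{\beta n_1/2}\Big(1-\theta\sum_iq_i\lambda_i\Big)^{-\beta(n_1+k)/2}.$$
Put $\Theta=\theta/(1-\theta\lambda_1)$ and change variables to $s_j=\Theta(\lambda_1-\lambda_j)q_j$ for $j\ge2$. Then
$$1-\theta\sum_iq_i\lambda_i=(1-\theta\lambda_1)\Big(1+\sum_{j\ge2}s_j\Big),\qquad q_1=1-\frac k\Theta\sum_{j\ge2}\alpha_js_j.$$
The function $\prod_js_j^{\beta/2-1}(1+\sum_js_j)^{-\beta(n_1+k)/2}$ is proportional to the density of $(|g_j'|^2/\chi_\nu)_{j\ge2}$, where the $g_j'$ are new independent standard Gaussians, independent of $\chi_\nu$. For fixed $x$ define
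$$Y=\frac k{\chi_\nu}\sum_{j\ge2}\alpha_j|g_j'|^2,\qquad I_p(\Theta)=\E\big[(\Theta-Y)^p;\,Y<\Theta\big].$$
Integrating over $q$, we find that the likelihood of $x$ is a factor free of $\theta$ times
\begin{equation}\label{lik}
e^{\beta\Phi(\theta)/2}\,\Theta\,I_{\beta/2-1}(\Theta),
\end{equation}
where
$$\Phi(\theta)=n_1\log(1-\theta)-(n_1+k-m)\log(1-\theta\lambda_1)-m\log\theta.$$
The same calculation gives
\begin{equation}\label{mean}
\E[x_1-N_{11}\mid x]=x_1(1-\theta\lambda_1)\frac{I_{\beta/2}(\Theta)}{I_{\beta/2-1}(\Theta)}.
\end{equation}

\emph{Step 3. Estimates on $\mathcal B$.}
By \eqref{alpha}, $\|Y-\theta_*\|_2\le C\ell$. By concavity of the logarithm and the last condition in \eqref{alpha}, the characteristic function of $\sum_j\alpha_j|g_j'|^2$ at $a\in\mathbb R$ has modulus at most
$$\prod_j(1+a^2\alpha_j^2)^{-1/4}\le\Big(1+\frac{a^2}3\sum_j\alpha_j^2\Big)^{-3/4}.$$
So $Y$ has a density bounded by $C/\ell$, and
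\begin{equation}\label{Iup}
I_{\beta/2-1}(\Theta)\le C\ell^{\beta/2-1}\qquad\text{for every }\Theta.
\end{equation}
Let $\Theta_0,\Theta_1$ correspond to $\theta_0,\theta_1$. If $L_1$ is large and $m_0\ge L_1^3$, then $\Theta_1-\theta_*\asymp L_1\ell$. Chebyshev's inequality then gives
\begin{equation}\label{Ilow}
I_p(\Theta_1)\ge c(L_1\ell)^p,\qquad p\in\{\beta/2-1,\beta/2\},
\end{equation}
with $c$ independent of $L_1$. By \eqref{mean}, $\E_1[x_1-N_{11}\mid x]\ge cL_1^{\beta/2}\varepsilon\ell$. In view of \eqref{mean0}, we can fix $L_1$ so that the second inequality of the lemma holds on $\mathcal B$.

It remains to compare the likelihoods. With $B=(n_1+k)\lambda_1+m-n_1$, direct calculation gives
$$\theta(1-\theta)(1-\theta\lambda_1)\Phi'(\theta)=\theta\big(B-2\sqrt{km\lambda_1}\big)-\big(\theta\sqrt{k\lambda_1}-\sqrt m\big)^2,$$
$$B^2-4km\lambda_1=\frac{(k-m)^2(x_1-E_-)(x_1-E_+)}{(1+x_1)^2}.$$
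On $\mathcal B$ we have $B>0$, because $kx_1\ge n_1$. Also $k\lambda_1=(\sqrt{n_1}+\sqrt m)^2(1+O(m^{-1/3}))$. So \eqref{top} yields
$$0\le B-2\sqrt{km\lambda_1}\le C\sqrt{mn_1}\,m^{-2/3},$$
and for $\theta_0\le\theta\le\theta_1$ we have $\theta\sqrt{k\lambda_1}=\sqrt m\,(1+O(m^{-1/3}))$. Hence $|\Phi'(\theta)|\le Cm^{1/3}/h_*=C/\ell$, and $|\Phi(\theta_1)-\Phi(\theta_0)|\le C$. Together with \eqref{lik}, \eqref{Iup} and \eqref{Ilow}, this shows that $d\P_1/d\P_0\ge c$ on $\mathcal B$. Finally, the set where $d\P_1/d\P_0>4$ has $\P_0$-probability at most $1/4$. Removing it from $\mathcal B$ proves the lemma.
\end{proof}

We now finish the proof of (ii). Let $Z$ be uniform on $\{0,1\}$ and generate the data from $\P_Z$. Put $\pi_k=\P(Z=1\mid x^{(k)})$, and let $R_k=\E(Z-\pi_k)^2$ be the Bayes risk under squared loss. Let $R_\infty$ be the Bayes risk based on $\mu$. By Lemma \ref{chain}(a), $R_\infty\le R_k$ and $\pi_{k+1}=\P(Z=1\mid x^{(k)},x^{(k+1)})$. Therefore
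$$R_k-R_{k+1}=\E(\pi_{k+1}-\pi_k)^2\ge0.$$

Let $k\ge n_1m^{1/3}$ and $x=x^{(k)}$. By Lemma \ref{chain}(c), $X=|\xi_1|^2$ is a function of $(x^{(k)},x^{(k+1)})$. Given $Z$ and $z_1,\dots,z_k$, it has the law of $(1+N_{11})|g|^2/\chi_\nu$. Hence
$$\begin{aligned}\E[(\pi_{k+1}-\pi_k)X\mid x]&=\E[(Z-\pi_k)X\mid x]\\&=\pi_k(1-\pi_k)\big(\E_1[N_{11}\mid x]-\E_0[N_{11}\mid x]\big)\,\E\chi_\nu^{-1}.\end{aligned}$$
On the set in Lemma \ref{two}, which has probability at least $1/4$ under the mixture, this is at least $c\varepsilon\ell/k$ in absolute value. On the same set $\E[X^2\mid x]\le C/k^2$, because $0\le N_{11}\le x_1\le1$. By the Cauchy--Schwarz inequality,
$$R_k-R_{k+1}\ge c(\varepsilon\ell)^2=c\,\frac{n_1m^{1/3}}{k^2}.$$
Summing over $k\ge\max\{n_2,n_1m^{1/3}\}$ gives $R_{n_2}-R_\infty\ge c\min\{1,\rho\}$. The loss takes values in $[0,1]$, so $R_{n_2}-R_\infty\le\delta(\mathcal J_1,\mathcal L_1)$. The proof is complete.\hfill$\square$

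\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{local}]
\emph{Step 1. A priori bounds.}
For each fixed $a>0$, the singular values of an $n\times m$ standard Gaussian matrix with $n\ge m$ lie within $(1+a)\sqrt m$ of $\sqrt n$ with probability at least $1-Ce^{-cm}$, where $c,C$ depend on $a$. See \cite{DS} for the real case and \cite{HT} for the complex case. The extreme singular values are also $1$-Lipschitz functions of the entries, and so are concentrated with Gaussian tails.

Each $y_j$ lies between $\lambda_{\min}(\f W)/\lambda_{\max}(\f W')$ and $\lambda_{\max}(\f W)/\lambda_{\min}(\f W')$, where $\f W\sim W_m(n_1,\f I)$ and $\f W'\sim W_m(k,\f I)$. Taking $a$ small in terms of $\gamma$ and using \eqref{sizes}, we see that the event
$$\mathcal A=\{|v_j|\le2\text{ and }c\le\omega_j\le C\text{ for all }j\}$$
has probability at least $1-Ce^{-cm}$.

The Gaussian tails also bound the expectation of $\max_jv_j^4$ on the event $\{\lambda_{\min}(\f W')\ge k/4\}$. The complement has probability at most $e^{-ck}$. Its contribution is bounded too, since $1/\lambda_{\min}(\f W')\le\tr\f W'^{-1}$ and this trace is a sum of $m$ variables distributed as $1/\chi_{k-m+1}$. This proves the first assertion.

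\emph{Step 2. The loop equation.}
Let $|u|\le20$, $\Im u=\eta>0$ and $w=w(u)$, so that $|w|\le C\varepsilon$. Put
$$f_j=\frac{y_j}{w-y_j},\qquad S=\sum_jf_j=\sqrt{mn_1}\,G(u),\qquad\psi(y)=\frac{y(1+y)}{w-y}.$$
Write $\nabla_\psi=\sum_j\psi(y_j)\partial_j$, and let $p$ be the density \eqref{null}. Using $\psi(y_j)=(1+w)f_j-y_j$ and $(f_i-f_j)/(y_i-y_j)=(1+f_i)(1+f_j)/w$, one finds that $D=\sum_j\psi'(y_j)+\nabla_\psi\log p$ satisfies
$$\begin{aligned}\frac{2w}\beta D={}&(1+w)S^2-\big((k-m)w-m-n_1\big)S+mn_1\\&+\Big(\frac2\beta-1\Big)(1+w)\sum_jf_j(1+f_j).\end{aligned}$$
The quadratic in the first line has discriminant $(k-m)^2(w-E_-)(w-E_+)$. It equals $(1+w)mn_1P$, where
$$P=(G-\tau)(G-\tilde\tau),\qquad\tilde\tau=\frac{b+\zeta}{A(1+w)},\qquad\tilde\tau-\tau=\frac{2\sqrt{u^2-1}}{A(1+w)}.$$
Put $J=|\Im G|$. We have
$$\sum_j\frac{y_j}{|w-y_j|^2}=\frac{\sqrt{mn_1}\,J}{\sigma\eta},\qquad\frac{1+y_j}{|w-y_j|}\le\frac C{\sigma\eta},\qquad\frac\varepsilon{\sigma\sqrt{mn_1}}\asymp\frac1m.$$
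It follows that
$$P=\frac{2wD}{\beta(1+w)mn_1}+O\Big(\frac J{m\eta}\Big),\qquad\frac{|w|}{mn_1}\big(|\nabla_\psi G|+|\nabla_\psi\overline G|\big)\le\frac{CJ}{(m\eta)^2}.$$

The field $\psi$ is Lipschitz on $[0,\infty)$ and vanishes at $0$, and $D$ is bounded. So $\E[DF]=-\E[\nabla_\psi F]$ for $F=P^{q-1}\overline P^{\,q}$ and every integer $q\ge1$. With $\Lambda=\min\{|G-\tau|,|G-\tilde\tau|\}$, this gives
\begin{equation}\label{rec}
\E|P|^{2q}\le C_q\,\E\Big[\frac J{m\eta}|P|^{2q-1}+\frac{J(\Lambda+\sqrt\kappa)}{(m\eta)^2}|P|^{2q-2}\Big].
\end{equation}
By \eqref{tau}, both $|\Im\tau|$ and $|\Im\tilde\tau|$ are at most $C\eta\sqrt\kappa/d\le C\sqrt\kappa$. Since $|\tau-\tilde\tau|\asymp\sqrt\kappa$,
\begin{equation}\label{J}
|P|\asymp\Lambda(\Lambda+\sqrt\kappa),\qquad J\le\Lambda+C\eta\sqrt\kappa/d.
\end{equation}
Consequently $J^2\le CJ(\Lambda+\sqrt\kappa)\le C(|P|+\eta\kappa/d)$. Inserting this in \eqref{rec} and using H\"older's inequality, we get $\|P\|_{2q}^2\le C_q(m\eta)^{-2}(\|P\|_{2q}+\eta\kappa/d)$. Thus, for every $q$,
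\begin{equation}\label{P}
\|P\|_q\le C_q\Big(\frac1{(m\eta)^2}+\frac{\sqrt{\eta\kappa/d}}{m\eta}\Big).
\end{equation}

\emph{Step 3. The extreme eigenvalues.}
Take $\eta=m^{-2/3}$ and $1<|\Re u|\le2$. By \eqref{P}, $\|P\|_q\le C_qm^{-2/3}$. Then \eqref{J} gives $\|m^{1/3}J\|_q\le C_q(m^{2/3}\kappa)^{-1/2}$. On $\mathcal A$, a point $v_j$ within $m^{-2/3}$ of $\Re u$ forces $m^{1/3}J\ge c$. By Markov's inequality and a union bound over a grid of mesh $m^{-2/3}$, for all $q$ and $T\ge1$,
\begin{equation}\label{edge}
\P\big(\mathcal A,\ \max_jd(v_j)>Tm^{-2/3}\big)\le C_qT^{-q}.
\end{equation}

\emph{Step 4. Uniform bounds on dyadic shells.}
Let $T$ be a power of two with $K_0\le T\le20M^{2/3}$. By Step 1 and \eqref{edge}, the event
$$\mathcal A_T=\mathcal A\cap\{\max_jd(v_j)\le TM^{-2/3}/8\}$$
has probability at least $1-C_qT^{-q}$. Let $\mathcal D_T$ be the set of $u\in\mathcal S$ in the upper half-plane with $T\le t\le2T$ and $s\ge t^{1/10}$, and with $\eta\ge M^{-2/3}$ if $|\Re u|>1$. Treating the cases $d=\eta$ and $d=\kappa$ separately, we obtain from \eqref{J} and \eqref{P} that on $\mathcal D_T$
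\begin{equation}\label{m1}
\|P\|_q\le C_q\kappa s^{-2/3},\qquad\|J\|_q\le C_q\eta\sqrt\kappa/d.
\end{equation}

For deterministic complex numbers $a_j$, Bernstein's inequality and a net of the unit sphere of $\mathbb F^r$ give
$$\Big\|\sup_e\Big|\sum_ja_j(|g_j^*e|^2-1)\Big|\Big\|_q\le C_q\Big(\Big(r\sum_j|a_j|^2\Big)^{1/2}+r\max_j|a_j|\Big).$$
Apply this conditionally on $y$, with $a_j=\omega_j/(m(u-v_j))$. On $\mathcal A_T$ we have $r\sum_j|a_j|^2\le CJ/(M\eta)$ and $r\max_j|a_j|\le C/(Md)=C\sqrt\kappa/s$. By \eqref{m1},
\begin{equation}\label{m2}
\big\|\f 1_{\mathcal A_T}\sup_e|G_e-G|\big\|_q\le C_q\sqrt\kappa\,s^{-1/2}.
\end{equation}

On $\mathcal D_T$ we have $\eta\ge M^{-2/3}(2T)^{-2/5}$. So $\mathcal D_T$ is covered by $CT^3$ discs with centres in $\mathcal D_T$ and radii $\eta/4$. On each doubled disc, $\eta$, $d$ and $\kappa$ are comparable with their values at the centre, so \eqref{m1} and \eqref{m2} remain valid there. The functions $|P|^q$ and $\sup_e|G_e-G|^q$ are subharmonic. Hence their suprema over the original discs obey the same moment bounds. As $s\ge T^{1/10}$, Markov's inequality with a high moment shows the following for every $q$. With probability at least $1-C_qT^{-q}$, the event $\mathcal A_T$ holds and
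\begin{equation}\label{shell}
|P|\le\kappa s^{-2/5},\qquad\sup_e|G_e-G|\le\sqrt\kappa\,s^{-2/5}\qquad\text{on }\mathcal D_T.
\end{equation}
Let $K$ be the smallest power of two, not less than $K_0$, such that this happens for every power of two $T\in[K,20M^{2/3}]$. All moments of $K$ are bounded. Assume from now on that $K\le\sqrt M$. Then $\mathcal A_K$ holds, which gives (a).

\emph{Step 5. Conclusion.}
Let $\mathcal D$ be the union of the $\mathcal D_T$ over $T\ge K$. It is connected, since it contains the top side of $\mathcal S$ and the vertical segment from each of its points to that side. By \eqref{J} and \eqref{shell}, on $\mathcal D$ we have
$$\Lambda\le C\sqrt\kappa\,s^{-2/5}\le|\tau-\tilde\tau|/3$$
when $K_0$ is large. So $G$ is close to the same root throughout $\mathcal D$. At $u=10{\rm i}$ we have $\Im G<0$ and $\Im\tilde\tau\ge1$, so this root is $\tau$. Hence
\begin{equation}\label{final}
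|G-\tau|+\sup_e|G_e-\tau|\le C\sqrt\kappa\,s^{-2/5}\qquad\text{on }\mathcal D.
\end{equation}

Now let $u\in\mathcal S$ satisfy $|\Re u|>1$, $t\ge K$ and $0\le\Im u<M^{-2/3}$. Put $u'=\Re u+{\rm i}M^{-2/3}\in\mathcal D$. By (a), $|u'-v_j|\le2|u-v_j|$ for all $j$, so
$$|G_e(u)-G_e(u')|\le2|\Im G_e(u')|\le C\sqrt\kappa\,s^{-2/5}.$$
The same bound holds for $G$ and, by \eqref{tau}, for $\tau$. Thus \eqref{final} extends to these points, and to the lower half-plane by conjugation. Finally, $Cs^{-2/5}\le s^{-1/3}$ because $s\ge K_0^{1/10}$. This proves (b).
\end{proof}

\end{document}
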